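# Stabilization of the Gradient Method with a Large Fixed Parameter by Selection among Random Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a $C^2$ cost on a ball which is invariant under the gradient step. The global minimizer is unique, interior and nondegenerate, but the fixed step is so large that this point is unstable. At iteration $n$, one keeps the best of the gradient step and $k_n$ Gaussian perturbations of it, of variance $c/\log(n+d)$ with $c$ large enough. We exhibit a constant $I$, depending only on the step and on the Hessian at the minimizer, such that the iterates converge almost surely to the minimizer if $\liminf k_n/\log n>1/I$. Suppose also that the unperturbed method fails from the initial point and from almost every point. Then convergence to the minimizer has probability zero if $\limsup k_n/\log n<1/I$. Under the same assumption, order $n\log n$ Gaussian trials in $n$ iterations are necessary for all predetermined scales and all non-anticipating rules of selection among the trial points. This lower bound is asymptotically attained as the step decreases to the stability limit.

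**Key words.** Global optimization, random perturbations, edge of stability, large deviations.

## 1. Introduction

Let $J$ be a cost function on a ball $B$ of $\mathbb R^N$, let $\mu>0$ be fixed, and set $Q(x)=x-\mu\nabla J(x)$. The numerical algorithm of Pogu and Souza de Cursi [10, Section 5] reads

$$X_{n+1}=\operatorname{Arg\,Min}\{J(y):\ y=Q(X_n)+\lambda_nZ_{n,i},\ 0\le i\le k\},\qquad Z_{n,0}=0, \tag{1}$$

where the other $Z_{n,i}$ are random and $\lambda_n$ decreases slowly to zero. The current point $X_n$ is not among the candidates.

In [10], the condition on $\mu$ serves to keep $B$ invariant. It does not impose $\mu h<2$, where $h$ is the largest eigenvalue of the Hessian at the minimizer. Their experiments use large steps: in their Section 5.4.3, $2/\mu=8$, while the cost has second derivative $10$ in one direction at the initial point. They observe there that the error decreases for a time which grows with $k$ and then oscillates, and they suggest letting $k$ grow with $n$.

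This leads to the following question. *If $\mu h>2$, can selection alone hold the iterates at the minimizer, and how many trial points does this take?*

Set $\rho=\mu h-1>1$. The answer holds for a unique nondegenerate interior minimizer, under the assumptions of Section 2. The negative statements and the exact rate also assume that the unperturbed method fails from $X_0$ and from almost every point.

- For the logarithmic scales of [10], the threshold is $k_n\sim(\log n)/I$, where $I$ solves a variational problem (Sections 3 and 4). If $k_n/\log n$ has a finite limit above $1/I$, we also find the exact almost sure size of the largest late errors.
- No choice of deterministic scales and no non-anticipating selection among the trial points gives convergence if $\liminf (k_0+\dots+k_{n-1})/(n\log n)<1/\Lambda$. Here $\Lambda$ depends only on $\rho$ (Section 5).
- For a fixed Hessian and $\varepsilon=\rho-1\to0$, both $1/I$ and $1/\Lambda$ are equivalent to $\varepsilon/(\log 2\,\log(1/\varepsilon))$. For a scalar Hessian and fixed $\rho$, one has $1/I=\rho^{N+o(N)}$ (Section 6).

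Let us situate these results. The convergence statement of [10] concerns the best value found so far. Later variants such as [3] keep the current point as a candidate, which makes the cost monotone and removes the question. Annealing results such as [5] use vanishing steps. Steps with $\mu h>2$ have been much studied since [2], and Ahn, Zhang and Sra [1] show, under a nondegeneracy condition, that the deterministic method converges to such a minimizer only from a null set.

The closest results that we know belong to control. For sampling controllers based on weighted averages, [12, 13] give sample sizes which suffice over a finite horizon; in [13] the size is logarithmic in the inverse failure probability. We obtain instead a sharp constant and a converse, over an infinite horizon. Data-rate theorems [7, 8] count the *designed* control values needed to stabilize a linear system. For non-elitist search on bit strings, Rowe and Sudholt [11] found a sharp threshold for the number of offspring, logarithmic in the dimension.

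The path estimates below follow the scheme of Freidlin and Wentzell [4], with $k_n$ as the large parameter. The iterates escape because several successive clouds of trial points leave a hole around the minimizer. The use of the distance to an invariant manifold is borrowed from Pemantle [9].

## 2. Random Perturbation with Selection

### 2.1. ASSUMPTIONS ON THE COST AND ON THE STEP

We write $E=\mathbb R^N$, with inner product $(\cdot,\cdot)$ and norm $|\cdot|$. The ball $B$ is closed. We assume throughout:

**(H1)** $J\in C^2(E)$ and $Q(B)\subset B$.

**(H2)** $J$ attains its minimum $m$ on $B$ at a single point $x^*$. This point is interior and $H=\nabla^2J(x^*)$ is positive definite.

**(H3)** $\rho=\mu h-1>1$, where $h$ is the largest eigenvalue of $H$.

The initial point $X_0\in B$ is deterministic. Where stated, we also assume:

**(H4)** The set $W=\{x\in B: Q^n(x)\to x^*\}$ is Lebesgue-null, and $X_0\notin W$.

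Some such condition is needed for non-convergence, as $X_0=x^*$ shows. The set $W$ is null whenever $\det DQ\neq0$ almost everywhere (see the remark after Proposition 4.1). For example, (H1)–(H4) hold for almost every $X_0$ when $J(x)=\sqrt{1+|x|^2}$, $\mu>2$ and $B=\{|x|\le R\}$ with $R\geq\mu$.

We translate so that $x^*=0$ and set

$$A=\mathrm{Id}-\mu H,\qquad \|x\|=(Hx,x)^{1/2}.$$

Then $\|Ax\|\le\rho\|x\|$. We fix an eigenvector $\mathbf e$ with $|\mathbf e|=1$ and $A\mathbf e=-\rho\mathbf e$.

### 2.2. THE TRIAL POINTS

The letters $Z$ and $G$ denote independent standard Gaussian variables in $E$ and in $\mathbb R$. The $Z_{n,i}$, $i\ge1$, are independent copies of $Z$, and $Z_{n,0}=0$. Given deterministic integers $k_n\ge1$, the trial points are

$$Y_{n,i}=Q(X_n)+\lambda_nZ_{n,i},\qquad 0\le i\le k_n .$$

They are called *perturbed* when $i\geq 1$. Among those lying in $B$, the one with least cost is $X_{n+1}$; ties go to the smallest index. Except in Section 5, the scales are those of [10]:

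$$\lambda_n^2=\frac{c}{\log(n+d)},\qquad d>1,\qquad c>\frac{\beta^2}{2},\qquad \beta=\max_B|Q|. \tag{2}$$

In [10] the Gaussian law is truncated before it is scaled. We do not truncate it, since jumps of length $O(\lambda_n)$ cannot reach the minimizer from an arbitrary point of $B$.

We denote by $\mathcal F_n$ the information available before the trials of iteration $n$. We shall use Lévy's form of the Borel–Cantelli lemma: for events $D_n\in\mathcal F_{n+1}$, infinitely many $D_n$ occur almost surely (a.s.) on the set where $\sum P(D_n\mid\mathcal F_n)=\infty$.

### 2.3. TWO CONSTANTS

Define

$$\ell(x,y)=\begin{cases}-\log P(\|Ax+Z\|\ge\|y\|)&\text{if }\|y\|\le\|Ax\|,\\ +\infty&\text{otherwise.}\end{cases}$$

The *action* of a path $(y_0,\dots,y_L)$ is $S=\sum_{j<L}\ell(y_j,y_{j+1})$. For $0<a<b$, let $I(a,b)$ be the infimum of $S$ over all finite paths with $\|y_0\|\le a$ and $\|y_L\|\ge b$. We take the increasing limits

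$$I(b)=\lim_{a\downarrow0}I(a,b),\qquad I=\lim_{b\uparrow\infty}I(b). \tag{3}$$

For $1<r<\rho$, we also set

$$f_r(t)=-\log P(|\rho t+G|\ge rt),\qquad \Lambda_r=\frac1{\log r}\int_0^\infty f_r(t)\frac{dt}{t},\qquad \Lambda=\inf_{1<r<\rho}\Lambda_r. \tag{4}$$

**PROPOSITION 2.1.** *We have $0<I\le\Lambda<\infty$. The function $I(b)$ is strictly increasing and tends to $0$ as $b\to0$.*

*Proof.*

1. We have $P(|\rho t+G|<rt)\le\min\{rt,\frac12,e^{-(\rho-r)^2t^2/2}\}$. Hence
$$f_r(t)\le\min\{2rt,\ \log2,\ 2e^{-(\rho-r)^2t^2/2}\}, \tag{5}$$
and $\Lambda<\infty$.

2. Since $\|w\|\ge\sqrt h\,|(w,\mathbf e)|$, we have $\ell(t\mathbf e,rt\mathbf e)\le f_r(t)$. The paths $y_j=tr^j\mathbf e$ therefore give $I\le\sum_{j\in\mathbb Z}f_r(tr^j)$. Averaging over $\log t\in[0,\log r]$ yields $I\le\Lambda_r$. The same paths and (5) give $I(b)=O(b)$.

3. If $\|x\|\le b$ and $\|y\|\ge a$, then
$$\ell(x,y)\ge g(a,b):=\min_{\|w\|\le\rho b}P(\|w+Z\|<a)>0. \tag{6}$$
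Thus $I\geq I(a,b)\ge g(a,b)>0$. Strict monotonicity is proved in Appendix A1. ∎

## 3. Convergence above the Threshold

Put $\xi_n=X_n/\lambda_n$. Let

$$\Psi_n(y)=\lambda_n^{-1}\sqrt{2(J(\lambda_ny)-m)}$$

if $\lambda_ny\in B$, and $\Psi_n(y)=+\infty$ otherwise. By (H2), there is $c_0>0$ such that

$$\Psi_n\ge c_0\|\cdot\|\ \text{ on }E,\qquad \Psi_n\to\|\cdot\|\ \text{ uniformly on compact sets}. \tag{7}$$

The selected index minimizes $\Psi_n(Y_{n,i}/\lambda_n)$. If $\xi_n$ is bounded, comparison with $i=0$ and (7) show that the selected point is $O(\lambda_n)$. Moreover $\lambda_n/\lambda_{n+1}\to1$, and $Q(\lambda_nx)/\lambda_n\to Ax$ uniformly on compact sets.

Consequently, given $M,\eta>0$, the following holds for all $n$ beyond a deterministic rank. If $\|\xi_n\|\le M$ and $i$ is the selected index, then

$$\|\xi_{n+1}-A\xi_n-Z_{n,i}\|\le\eta,\qquad \|\xi_{n+1}\|\le\min_{0\le j\le k_n}\|A\xi_n+Z_{n,j}\|+\eta. \tag{8}$$

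**PROPOSITION 3.1.**

(i) *Let $\mathcal K\subset E^{L+1}$ be compact and $0<s<\inf_{\mathcal K}S$. There is $C$ such that, for large $n$,*
$$P\big((\xi_n,\dots,\xi_{n+L})\in\mathcal K\big)\le C\exp\Big(-s\min_{0\le j<L}k_{n+j}\Big).$$

(ii) *Let $\|y\|<\|Ax\|$ and $s>\ell(x,y)$. For every small enough $\eta>0$ there is $c_\eta>0$ such that, for large $n$,*
$$P(\|\xi_{n+1}-y\|\le\eta\mid\mathcal F_n)\ge c_\eta e^{-sk_n}\quad\text{on }\{\|\xi_n-x\|\le\eta\}.$$

*Proof.*

1. If $\|\xi_n-x\|\le\eta$ and $\|\xi_{n+1}-y\|\le\eta$, then (8) gives
$$\|Ax+Z_{n,j}\|\ge\|y\|-(\rho+2)\eta,\qquad 0\le j\le k_n.$$
If $\|y\|>\|Ax\|$, this fails for $j=0$ when $\eta$ is small. Otherwise it has probability $q_\eta^{k_n}$, where $q_\eta\to e^{-\ell(x,y)}$ as $\eta\to0$.

   These events are independent for different $n$. Each path of $\mathcal K$ thus has a neighbourhood of probability at most $\exp(-s\min_j k_{n+j})$. A finite covering proves (i).

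2. For (ii), require that $\|A\xi_n+Z_{n,1}-y\|\le\eta/2$ and that
$$\|Ax+Z_{n,j}\|\ge\|y\|+(\rho+2)\eta,\qquad 2\le j\le k_n .$$
For small $\eta$, the last inequality also holds for $j=0$, and the requirements have conditional probability at least $c_\eta e^{-sk_n}$.

   Apply (8) with $\eta/2$. The selected index satisfies $\|A\xi_n+Z_{n,i}\|\le\|y\|+3\eta/2$, whereas this norm is at least $\|y\|+2\eta$ for every index other than $1$. Hence $i=1$ and $\|\xi_{n+1}-y\|\le\eta$. ∎

**THEOREM 3.2.** *Assume* (H1)–(H3) *and* (2). *If $\liminf k_n/\log n>1/I(b)$, then a.s. $\|\xi_n\|<b$ for all large $n$. In particular,*

$$\liminf\frac{k_n}{\log n}>\frac1I\quad\Longrightarrow\quad X_n\to x^*\ \text{ and }\ J(X_n)-m=O(1/\log n)\quad\text{a.s.}$$

*Proof.* Choose $a<b$ such that $\liminf k_n/\log n>1/I(a,b)$.

1. Whatever $X_n\in B$, the conditional probability that $\|Y_{n,1}\|\le a\lambda_n/2$ is at least $n^{-\beta^2/(2c)-o(1)}$. By (2) this series diverges, so the event occurs infinitely often. By (7), a.s. $\|\xi_n\|\le a$ infinitely often. This step is the argument of [10].

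2. Choose $L$ with $Lg(a,b)\ge I(a,b)$. Let $D_n$ be the event that $\|\xi_n\|\le a$ and that one of the following holds:
   - $\|\xi_{n+j}\|\ge b$ for some $1\le j\le L$;
   - $a\le\|\xi_{n+j}\|\le b$ for all $1\le j\le L$.

   In the first case, stop the path at the first such $j$; its last point has norm at most $\rho b+1$ by (8). Thus $D_n$ is covered by $L+1$ compact sets of paths. On each of them $S\ge I(a,b)$, by definition in the first case and by (6) in the second. Proposition 3.1(i) gives $\sum P(D_n)<\infty$.

3. Hence a.s. every sufficiently late visit to $\{\|\xi\|\le a\}$ is followed by another one within $L$ steps, and the level $b$ is not reached in between. Together with 1, this proves the first assertion. The second follows from (3). ∎

## 4. Non-Convergence below the Threshold

The iterates might approach $x^*$ along the less unstable directions. The next proposition provides a quantity which controls this possibility.

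**PROPOSITION 4.1.** *Let $1<r<\rho$ and $\Lambda'>\Lambda_r$. There are a closed ball $U\subset B$ centred at $0$, a $2$-Lipschitz function $V:E\to[0,\infty)$ and a continuous function $f\ge0$ such that, for all $\lambda,v>0$:*

(a) *$V(t\mathbf e)=|t|$ for $t\in\mathbb R$, and $V(Q(x))\ge rV(x)$ for $x\in U$;*

(b) *$P(V(w+\lambda Z)<v)\le v/\lambda$ for $w\in E$;*

(c) *$P(V(Q(x)+\lambda Z)\ge rv)\ge e^{-f(v/\lambda)}$ if $x\in U$ and $V(x)\ge v$;*

(d) *$f(t)\le C\min(t,1/t)$ and $\int_0^\infty f(t)\,dt/t\le\Lambda'\log r$.*

*Proof.*

1. Let $E_u=\ker(H-h\,\mathrm{Id})$ and $E_s=E_u^\perp$, and write $x=x_u+x_s$. Fix $0<\theta\le\min\{1,(\rho-r)/2\}$. Appendix A2 provides a ball $U$ and a $\theta$-Lipschitz map $\gamma:E_s\to E_u$, with $\gamma(0)=0$, such that $V(x)=|x_u-\gamma(x_s)|$ satisfies
$$V(Q(x))\ge(\rho-\theta)V(x),\qquad x\in U .$$
This gives (a).

2. Condition on $Z_s$. Then $V(w+\lambda Z)=|u+\lambda Z_u|$ for a fixed $u\in E_u$ with $|u|\ge V(w)-\theta\lambda|Z_s|$. Projecting on the direction of $u$ bounds this below by a variable distributed as $\big||u|+\lambda G\big|$. This proves (b).

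   Since $P(|z+G|<t)$ decreases with $z\ge0$, it also proves (c), with $f=-\log(1-\pi)$ and
$$\pi(t)=P\Big(\big|\big((\rho-\theta)t-\theta|Z_s|\big)_++G\big|<rt\Big).$$

3. Uniformly in $\theta$, we have
$$\pi(t)\le rt,\qquad \pi(t)\le P\big(|G|+|Z_s|>(\rho-r)t/2\big),\qquad 1-\pi(t)\ge P(G\ge|Z_s|)>0.$$
Therefore $f(t)\le C\min(t,1/t)$, with $C$ independent of $\theta$. As $\theta\to0$, $f\to f_r$ pointwise. By dominated convergence, (d) holds for small $\theta$. ∎

REMARK. By (a), $W\subset\bigcup_nQ^{-n}(\{V=0\})$, and $\{V=0\}$ is null by (b). If $\det DQ\ne0$ almost everywhere, preimages of null sets are null, and so is $W$. This is essentially the argument of [1].

We record two consequences. First, perturbed points a.s. avoid the null set $W$ of (H4), and $x\in B\setminus W$ implies $Q(x)\notin W$. Hence a.s. no $X_n$ lies in $W$, and

$$\text{under (H4), a.s. on }\{X_n\to0\},\text{ infinitely many perturbed points are selected.} \tag{9}$$

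Second, suppose that $V(X_n)\ge v$ and let $p\ge n$. By (a), (c) and induction, the event

$$\text{“one of }X_n,\dots,X_p\text{ is outside }U,\ \text{ or }\ V(X_p)\ge vr^{p-n}\text{”}$$

has conditional probability at least

$$\exp\Big(-\sum_{n\le j<p}k_j\,f(vr^{j-n}/\lambda_j)\Big). \tag{10}$$

**THEOREM 4.2.** *Assume* (H1)–(H4) *and* (2), *and let $\bar\kappa=\limsup k_n/\log n$.*

(i) *If $\bar\kappa<1/I(b)$, then $\limsup\|\xi_n\|\ge b$ a.s.*

(ii) *If $\bar\kappa<1/I$, then $P(X_n\to x^*)=0$.*

*Proof.* Fix $r,V,f$ as in Proposition 4.1. Let $b>0$, let $a,\delta>0$ be small, and put $\kappa=\bar\kappa+\delta$. Shrink $U$ so that $\max_U|Q|^2\le2c\delta$. The constants $C,c_1,c_2$ below do not depend on $a,b,\delta$.

1. By (b), $\sum_n\sum_{i=1}^{k_n}P(V(Y_{n,i})<n^{-2})<\infty$. Together with (9) and (a), this shows that a.s. on $\{X_n\to0\}$,
$$V(X_n)\ge n^{-2}\quad\text{for all large }n. \tag{11}$$
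We now start at a large time $n$ with $V(X_n)\geq n^{-2}$ and build an event which lasts $O(\log n)$ steps. Throughout these steps $k_j\le\kappa\log n$. Leaving $U$ at any stage counts as success.

2. *Reaching the scale of the noise.* Let $p$ be the first integer $\ge n$ with $n^{-2}r^{p-n}\ge a\lambda_p$. Then $p-n=O(\log n)$. With $v=n^{-2}$, the arguments of $f$ in (10) are less than $a$ and grow by a factor at least $r$. By (d), we obtain $V(X_p)\ge a\lambda_p$ with probability at least $n^{-C\kappa a}$.

   In that case (a) and (7) give $\Psi_p(Y_{p,0}/\lambda_p)\ge4a'$, where $a'=c_1a$.

3. *Choice of a path.* Take a path with $\|y_0\|\le a'$, $\|y_L\|\ge b$ and action at most $I(b)+\delta$. Replacing $y_L$ by $b\mathbf e/\sqrt h$ does not increase the action. Next multiply $y_j$ by $\sigma^j$, with $\sigma<1$ close to $1$. The new path satisfies
$$\|y_{j+1}\|<\|Ay_j\|,\qquad S<I(b)+2\delta,\qquad \|y_L\|>b-\delta.$$
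Fix $\eta\le\min(a',\delta)$ so small that Proposition 3.1(ii) applies to each step, with exponents $s$ adding up to at most $I(b)+3\delta$.

4. *Entering the path.* Require that
$$\|Y_{p,1}/\lambda_p-y_0\|\le\eta/2,\qquad \|Y_{p,i}/\lambda_p\|>2a'/c_0\quad(2\le i\le k_p).$$
By (7) and step 2, the index $1$ is then selected, and $\|\xi_{p+1}-y_0\|\le\eta$.

   The first requirement has probability at least $n^{-\delta-o(1)}$, because $|Q(X_p)|^2\le2c\delta$. Each of the others fails with probability at most $Ca^N$. Altogether the probability is at least $n^{-\delta-C\kappa a-o(1)}$.

5. *Following the path.* By Proposition 3.1(ii), at time $q=p+1+L$ we have $\|\xi_q-y_L\|\le\eta$, with a further probability at least $n^{-\kappa(I(b)+3\delta)-o(1)}$. In particular $\|\xi_q\|\ge b-2\delta$.

6. *Proof of* (i). Steps 2–5 succeed with conditional probability at least
$$n^{-\kappa(I(b)+3\delta+Ca)-\delta-o(1)} .$$
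For small $a,\delta$, this exceeds $n^{-\alpha}$ for some $\alpha<1$.

   Divide time into consecutive blocks $[n_l,n_{l+1}]$ of length $O(\log n_l)$, each long enough for the construction. Then $\sum_ln_l^{-\alpha}=\infty$. By (11) and Lévy's lemma, a.s. on $\{X_n\to0\}$ infinitely many blocks succeed. On this event the sequence eventually stays in $U$, so $\limsup\|\xi_n\|\ge b-2\delta$. Outside this event the upper limit is infinite. Letting $\delta\to0$ proves (i).

7. *Proof of* (ii). Take $b$ large. Since $y_L$ is a multiple of $\mathbf e$ and $V$ is Lipschitz, step 5 gives $V(X_q)\ge c_2b\lambda_q$.

   Apply (10) from time $q$, with $v=c_2b\lambda_q$. The arguments of $f$ are at least $c_2br^{j-q}$, and $vr^{j-q}$ exceeds $\max_UV$ after $O(\log n)$ steps. Thus the sequence leaves $U$ with a further probability at least $n^{-C\kappa/b}$.

   The total exponent is at most $\kappa(I+3\delta+Ca+C/b)+\delta+o(1)$, which is less than $1$ for suitable $b,a,\delta$. As in 6, a.s. on $\{X_n\to0\}$ the sequence leaves $U$ infinitely often. This event is therefore null. ∎

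**COROLLARY 4.3.** *Assume* (H1)–(H4) *and* (2), *and let $k_n/\log n\to\kappa\in(1/I,\infty)$. Then $b_\kappa=\sup\{b:\kappa I(b)<1\}$ belongs to $(0,\infty)$, and*

$$\limsup_{n\to\infty}\,(J(X_n)-m)\log n=\tfrac12\,c\,b_\kappa^2\quad\text{a.s.}$$

*Proof.* By Proposition 2.1, $0<b_\kappa<\infty$, with $\kappa I(b)<1$ for $b<b_\kappa$ and $\kappa I(b)>1$ for $b>b_\kappa$. Theorems 3.2 and 4.2(i) give $\limsup\|\xi_n\|=b_\kappa$. We conclude by (7) and (2). ∎

## 5. Arbitrary Scales and Selection Rules

One might hope to avoid the factor $\log n$ by varying the scales, by concentrating the trials on a few iterations, or by a better rule of selection. We now allow all three. Let

$$Y_{n,0}=Q(X_n),\qquad Y_{n,i}=Q(X_n)+\lambda_{n,i}Z_{n,i}\quad(1\le i\le k_n),$$

where $k_n\ge0$ and $\lambda_{n,i}>0$ are arbitrary and deterministic. The point $X_{n+1}$ is any trial point in $B$, chosen measurably from what has been drawn up to and including iteration $n$. We set $K_n=k_0+\dots+k_{n-1}$. Statement (9) remains valid, with the same proof.

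**THEOREM 5.1.** *Assume* (H1)–(H4). *For every method of the above form,*

$$\liminf_{n\to\infty}\frac{K_n}{n\log n}<\frac1\Lambda\quad\Longrightarrow\quad P(X_n\to x^*)=0 .$$

The idea is that the sequence must cross many barriers which grow geometrically. Each trial is useful against essentially one of them, and some barrier receives too few trials.

*Proof.* Choose $r$, $\Lambda'>\Lambda_r$ and $\alpha<1$ such that $\Lambda'K_n\le\alpha n\log n$ for infinitely many $n$. Only these $n$ are considered below. Take $U,V,f$ from Proposition 4.1.

1. By (b), a.s. $V>0$ at all perturbed points. By (9), it suffices to show that, for each $n_0$ and $v>0$, the event
$$\mathcal E=\{V(X_{n_0})\ge v,\ \ X_j\in U\text{ for all }j\ge n_0\}$$
is null.

2. For $s\in\mathbb R$, define the barrier $v_j(s)=e^sr^j$. Let $\mathcal I_n$ be the interval of those $s$ for which $v_{n_0}(s)\le v$ and $v_n(s)\ge1+\max_UV$. Its length is $n\log r-O(1)$.

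   For $n_0\le j<n$ and $1\le i\le k_j$, say that the trial $(j,i)$ *breaks* $s$ if
$$X_j\in U,\qquad V(X_j)\ge v_j(s),\qquad V(Y_{j,i})<v_{j+1}(s).$$
On $\mathcal E$, every $s\in\mathcal I_n$ is broken by some trial. Otherwise (a) and induction would give $V(X_n)\ge v_n(s)>\max_U V$, whichever points were selected.

   Order the trials lexicographically. By (c), given the earlier trials, $(j,i)$ breaks $s$ with probability at most $1-e^{-f(t_{j,i}(s))}$, where $t_{j,i}(s)=v_j(s)/\lambda_{j,i}$.

3. Set $\Gamma(s)=\sum_{j,i}f(t_{j,i}(s))$. By (d), $\int_{\mathbb R}\Gamma\le K_n\Lambda'\log r$. Let $w=\log^2n$ and $M=\lfloor|\mathcal I_n|/w\rfloor$. Averaging over translations, we find $s_1,\dots,s_M\in\mathcal I_n$, with spacing $w$, such that
$$\frac1M\sum_{l=1}^M\Gamma(s_l)\le\frac{K_n\Lambda'\log r}{Mw}\le(\alpha+o(1))\log n .$$
Since $M=n^{1-o(1)}$, Jensen's inequality gives
$$\sum_{l=1}^Me^{-\Gamma(s_l)}\ge n^{1-\alpha-o(1)}\longrightarrow\infty. \tag{12}$$

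4. Assign each trial to an index $l$ which minimizes $|\log t_{j,i}(s_l)|$. This assignment is deterministic. For every other index $l$ we have $|\log t_{j,i}(s_l)|\ge w/2$. By (d), the probability that some trial breaks an $s_l$ to which it is not assigned is at most $CK_nMe^{-w/2}$. This tends to $0$.

5. For each trial, consider the indicator that it breaks its own barrier. Given the earlier trials, its expectation has the deterministic bound of step 2. By sequential coupling, these indicators are dominated by independent Bernoulli variables having those bounds as parameters. Different barriers use disjoint sets of trials. Hence
$$P(\mathcal E)\le o(1)+\prod_{l=1}^M\big(1-e^{-\Gamma(s_l)}\big),$$
which tends to $0$ by (12). ∎

## 6. Size of the Threshold

**THEOREM 6.1.**

(i) *Fix $N$ and $H$, and let $\mu\downarrow2/h$, so that $\varepsilon=\rho-1\downarrow0$. Then*
$$I\sim\Lambda\sim(\log2)\,\frac{\log(1/\varepsilon)}{\varepsilon}.$$

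(ii) *Fix $\rho>1$ and let $H=h\,\mathrm{Id}$. Then $N^{-1}\log(1/I)\to\log\rho$ as $N\to\infty$.*

*Proof.*

1. By (5), for small $\varepsilon$,
$$\int_0^\infty f_r(t)\frac{dt}{t}\le C+(\log2)\log\frac1{\rho-r}.$$
The choice $\rho-r=\varepsilon/\log(1/\varepsilon)$ gives the upper bound in (i) for $\Lambda$, hence for $I$.

2. Fix a large $M$, and take $a=M$ and $b=1/(M\varepsilon)$. Along a path of finite action, each step multiplies the norm by at most $\rho$. A path from level $a$ to level $b$ thus has at least $\log(b/a)/\log\rho-1$ steps $(x,y)$ with $a<\|x\|<b$ and $\|y\|>\|x\|$.

   For such a step, put $w=Ax$ and $\nu=w/\|w\|$. Then $\|w\|\ge M$ and $\|w\|-\|y\|\le\varepsilon\|x\|\le1/M$. Also
$$\|w+Z\|\le\|w\|+(H\nu,Z)+\frac{\|Z\|^2}{2M}.$$
It follows that
$$e^{-\ell(x,y)}\le P\Big((H\nu,Z)\ge-\frac{1+\|Z\|^2/2}{M}\Big).$$
As $M\to\infty$, the right side tends to $1/2$, uniformly over $\|\nu\|=1$. Letting $\varepsilon\to0$ and then $M\to\infty$ gives the lower bound in (i).

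3. In case (ii), $A=-\rho\,\mathrm{Id}$. Put $p(u,t)=P(|u\mathbf e+Z|<t)$, which decreases with $u\ge0$ and increases with $t$. For $|y|\le\rho|x|$ we have $\ell(x,y)=-\log(1-p(\rho|x|,|y|))$.

   We use the Gaussian change of measure familiar from random coding. For $s>1$ and $T=(t\mathbf e+Z)/s$, comparison of the densities of $st\mathbf e+Z$ and $T$ gives
$$p(st,t)=s^{-N}\,\mathbb E\Big[e^{(s^2-1)(|T|^2-t^2)/2}\,\mathbf 1_{\{|T|<t\}}\Big]\le s^{-N}. \tag{13}$$

4. Take $s=\rho$ and $t^2=N/(\rho^2-1)$. Then
$$\rho^2(|T|^2-t^2)=2t(\mathbf e,Z)+|Z|^2-N.$$
After division by $\sqrt N$, this converges in law to a nondegenerate centred Gaussian variable. By (13), $p(\rho t,t)\ge\rho^{-N}e^{-O(\sqrt N)}$.

   A path from a small norm to a large one has a step with $|x|\le t<|y|$. Therefore $I\ge p(\rho t,t)\geq\rho^{-N}e^{-O(\sqrt N)}$.

5. Fix $1<r<\rho$. We have
$$p(\rho t,rt)\le\min\Big\{\frac12,\ \Big(\frac r\rho\Big)^N,\ (rt)^N,\ \Big(\frac{\sqrt{3N}}{(\rho-r)t}\Big)^N\Big\}.$$
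These four bounds come from symmetry, from (13), from the bound on the Gaussian density, and from $\mathbb E|Z|^N\le(3N)^{N/2}$.

   Sum along the path $y_j=r^j\mathbf e$. Use the third bound for $r^j\le1/\rho$, the fourth for $r^j\ge\rho\sqrt{3N}/(\rho-r)$, and the second for the $O(\log N)$ remaining terms. This gives $I=O\big((r/\rho)^N\log N\big)$. Letting $r\downarrow1$ proves (ii). ∎

## 7. Concluding Remarks

Under (H1)–(H4), the infimum of $\liminf K_n/(n\log n)$ over the almost surely convergent methods of Section 5 lies between $1/\Lambda$ and $1/I$. By Theorem 6.1(i), the algorithm (1) with the scales (2) and $k_n$ proportional to $\log n$ is therefore asymptotically optimal in this class near the stability limit. The leading constant there involves neither the dimension nor the conditioning. In Theorem 6.1(ii), $\rho^N=|\det A|$ is the number of control values per step that appears in the data-rate theorem [8]. Independent Gaussian trials attain this exponential order, at the price of a factor $\log n$.

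These results concern the stability of the iterates. The best value found so far tends to $m$ for any $k_n\geq1$, by step 1 of the proof of Theorem 3.2. Theorem 5.1 does not cover scales adapted to the current point, or methods which may reject the gradient step and stay at $X_n$. We have not settled the critical case $k_n\sim(\log n)/I$, nor the exact optimal constant in Section 5 for a fixed $\rho$.

## Appendix

### A1. STRICT MONOTONICITY OF $I(b)$

Let $a<b<b'$. Consider a path of finite action with $\|y_0\|\le a$ and $\|y_L\|\ge b'$, and let $j$ be the first index with $\|y_j\|\ge b$.

If $\|y_j\|<b'$, a later step crosses the level $b'$. By (6), $S\ge I(a,b)+g(b',b')$.

If $\|y_j\|\ge b'$, stop the path at $j$ and shrink $y_j$ to norm $b$. This lowers the action by at least
$$\min_{\|w\|\le\rho b}P(b\le\|w+Z\|<b')>0 .$$

Neither gain depends on $a$, so $I(b')>I(b)$.

### A2. CONSTRUCTION OF $\gamma$

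This is the classical construction of a pseudo-stable manifold [6]. We include it because $A$ need not be invertible.

Let $\rho_s<\rho$ be the norm of $A$ on $E_s$, and let $0<\eta\le\theta/2$ be small. On a small closed ball $U$ centred at $0$, the map $Q-A$ is $\eta$-Lipschitz. Composing it with the projection onto $U$ gives an $\eta$-Lipschitz map $F$ on $E$, with $F(0)=0$ and $A+F=Q$ on $U$.

The $\theta$-Lipschitz maps $\gamma:E_s\to E_u$ vanishing at $0$ form a complete space for the distance $\sup_{z\neq0}|\gamma(z)-\gamma'(z)|/|z|$. Define

$$(\mathcal T\gamma)(z)=\rho^{-1}\big[F_u(x)-\gamma(Az+F_s(x))\big],\qquad x=z+\gamma(z).$$

The Lipschitz constant of $\mathcal T\gamma$ is at most $\rho^{-1}[2\eta+\theta(\rho_s+2\eta)]$, and that of $\mathcal T$ is at most $\rho^{-1}(\rho_s+4\eta)$. For small $\eta$, $\mathcal T$ is thus a contraction of this space. Its fixed point $\gamma$ has a graph which $A+F$ maps into itself.

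Given $x\in U$, let $x'=x_s+\gamma(x_s)$, so that $x-x'\in E_u$ and $|x-x'|=V(x)$. Then

$$Q(x)=(A+F)(x')-\rho(x-x')+\Delta,\qquad|\Delta|\le\eta V(x).$$

The point $(A+F)(x')$ lies on the graph and $V$ is $2$-Lipschitz. Therefore $V(Q(x))\ge(\rho-2\eta)V(x)\ge(\rho-\theta)V(x)$.
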